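# The complexity of approximating the entropy of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of approximating the entropy of $X_1+\cdots+X_N$, where the $X_i$ are independent integers or binary vectors and each is given by an explicit list of its values. We show that such sums can simulate every distribution that can be sampled in logarithmic space. Given a sampler $f$ and $\epsilon>0$, we construct in polynomial time a sum $Z$ and a number $\kappa$ with $|H(Z)-H(f)-\kappa|\le\epsilon$. Consequently, comparing the entropies of two sums is complete for $\mathsf{SZK_L}$, the logspace version of statistical zero-knowledge.

We next consider multiplicative approximation. For binary vectors and lists of length $Q$, a factor of $O(\sqrt{\log Q})$ can be achieved in polynomial time. For integers, no constant factor can be achieved under the learning-with-errors assumption.

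Finally, we apply the simulation to linear codes under random noise with one error per block. We show that every one-way function computable in logarithmic space yields an efficiently samplable family of binary linear codes that are hard to decode from this noise. In particular, such codes exist if factoring is hard.

## 1 Introduction

The entropy of a distribution that is written out in full can be computed in one pass. For a distribution too large to write out, the cost depends on how it is presented. Batu, Dasgupta, Kumar and Rubinfeld [4] studied this dependence for several kinds of oracle access, and showed that structure in the distribution can reduce the cost exponentially. We ask how simple a presentation can be while the entropy remains as hard to approximate as that of a general sampler.

Consider first a distribution presented by a program that samples from it. For circuits, comparing two entropies is complete for statistical zero-knowledge [11]. For branching programs it is complete for the subclass $\mathsf{SZK_L}$, which contains graph isomorphism and quadratic residuosity. This remains true for cubic polynomial maps over $\mathbb F_2$ [8]. In these models the sampler combines its random inputs nonlinearly, and the hardness proofs depend on that.

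Consider next a sampler that only adds. It has an $N\times Q$ table, picks one entry from each row independently, and outputs the total. Every summand is then an explicit distribution, as in the evaluation oracle model of [4]. If the entries are polynomially bounded integers, convolution gives the whole distribution in polynomial time. If they are long integers or binary vectors, the output is a random knapsack sum or the syndrome of a random error pattern. We show that this model already has the full complexity of the branching program model.

### 1.1 Our results

(1) UNIVERSALITY OF SUMS: Given a branching program sampler $f$ and $\epsilon>0$, we construct a table in deterministic time $\mathrm{poly}(|f|,1/\epsilon)$. Its sum has entropy $H(f)+\kappa\pm\epsilon$ for a known $\kappa$. Samples of the sum and samples of $f$ can also be converted into one another efficiently, with error $\epsilon$ (Theorem 5). Hence comparing the entropies of two sums is $\mathsf{SZK_L}$-complete, over both $\mathbb Z$ and $\mathbb F_2^m$. This is our main result.

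(2) MULTIPLICATIVE APPROXIMATION: By (1), there is no fully polynomial approximation scheme unless $\mathsf{SZK_L}\subseteq\mathsf{BPP}$. Two short arguments address larger factors. Over $\mathbb F_2^m$ we give an $O(\sqrt{\log Q})$-approximation. Over $\mathbb Z$, a known property of learning with errors (LWE) rules out every constant factor, even for $Q=2$.

(3) DECODING RANDOM ERRORS: In *regular syndrome decoding* [3], the error vector has one 1 in each block. We show that the problem, with a uniformly random error vector, is hard for some efficiently samplable family of codes if and only if there are one-way families of branching programs (Theorem 12). Moreover, one efficient algorithm that decodes all information-theoretically decodable codes would put $\mathsf{SZK_L}$ in $\mathsf{BPP}$ (Theorem 13).

| Summands | Comparing entropies | $\gamma$-approximation |
|---|---|---|
| Polynomially bounded integers | in $\mathsf P$ | every $\gamma>1$ |
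| Binary vectors | $\mathsf{SZK_L}$-complete, Cor. 9 | $\gamma=O(\sqrt{\log Q})$, Thm. 10 |
| Integers in binary | $\mathsf{SZK_L}$-complete, Cor. 9 | no constant $\gamma$ under LWE, Thm. 11 |

Table 1: The entropy of a sum of independent summands with $Q$ values each.

Our tables have polynomially long rows, and the exponents are large. We do not know whether completeness holds for constant $Q$, or for noise that flips bits independently.

### 1.2 Related work

For the sample complexity of entropy approximation after [4], see [19, 20]. The closest completeness theorem is that of Dvir, Gutfreund, Rothblum and Vadhan [8] for cubic maps. Like theirs, our proof starts from randomized encodings [1, 16]. Gheorghiu and Hoban [10] prove LWE-hardness for the entropy of shallow circuits.

Halevi, Ishai, Kushilevitz and Rabin [13] introduced *additive randomized encodings*, in which independent parties send group elements whose sum reveals only a function of their inputs. Bitansky, Erabelli, Garg and Ishai [6] showed that statistically secure encodings of this kind exist for all functions. There each party runs a sampling algorithm, and its message may have exponentially many values. Our summands may use only logarithmically many random bits. Section 3 explains why this restriction prevents us from giving each input to a party.

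Decoding is NP-hard when the errors are adversarial [3, 5]. For random errors, the hardness of specific code families is a standard assumption, and a reduction from a worst-case decoding problem is known at very high noise rates [7]. We know of no earlier derivation of hardness for random regular errors from a general one-way function.

### 1.3 Organization

Section 2 contains definitions and standard tools. Section 3 proves the main theorem. Section 4 treats multiplicative approximation, and Section 5 treats decoding.

## 2 Preliminaries

Logarithms are binary, $h$ is the binary entropy function, and $\Delta$ is total variation distance. For a matrix $A$, the submatrix with columns in $J$ is $A_J$. As in [4], an algorithm *$\gamma$-approximates* $H$ if its output lies in $[H/\gamma,\gamma H]$ with probability at least $3/4$.

An *additive source* over $\mathbb Z$ or $\mathbb F_2^m$ is an $N\times Q$ table $(a_{ij})$, where $Q\ge2$ is a power of two. Its output is $Z=\sum_i a_{i,j_i}$, where the *choices* $j_1,\dots,j_N\in[Q]$ are independent and uniform. A summand computed from $b$ random bits gives a row of length $2^b$. Rows are brought to a common length by repeating entries.

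A *generator* is a function $f:\{0,1\}^n\to\{0,1\}^m$ given by one branching program for each output bit. We write $H(f)$ for the entropy of its output on a uniform input. Every function computable in logarithmic space has such a description. Since iterated addition is in logarithmic space, an additive source can be converted to a generator in polynomial time.

A generator is *$c$-local* if each output bit reads at most $c$ input bits. It is *$c$-sparse* if, in addition, each input bit is read by at most $c$ output bits.

We use a version of randomized encoding [1, 16] that keeps track of entropy.

**Definition 1** *A randomized map $E$ is a* $\delta$-encoding *of a function $F$, with* overhead *$\kappa$, if there are a decoder $D$ and a randomized simulator $S$ such that for every input $w$,*

$$\Pr[D(E(w))\ne F(w)]\le\delta,\qquad \Delta\big(E(w),S(F(w))\big)\le\delta,\qquad |H(E(w))-\kappa|\le\delta .$$

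All our encodings are *efficient*: $D$ and $S$ run in time polynomial in the instance size and, when $\delta>0$, in $1/\delta$. Likewise, $\kappa$ can be computed in polynomial time to any inverse-polynomial accuracy. When several encodings are applied side by side with independent randomness, their errors and overheads add. The identity map is a $0$-encoding of itself with overhead $0$.

**Lemma 2** *Let $E$ be a $\delta$-encoding of $F$ with overhead $\kappa$, where $\delta\le1/2$. For every random input $W$ of $\ell$ bits,*

$$|H(E(W))-H(F(W))-\kappa|\le\delta(\ell+1)+h(\delta).$$

*Proof.* Let $Y=F(W)$ and $Z=E(W)$. Then

$$H(Z)=H(Y)+H(Z\mid W)+I(W;Z\mid Y)-H(Y\mid Z),$$

and $H(Z\mid W)$ is within $\delta$ of $\kappa$. It suffices to show that $I(W;Z\mid Y)$ and $H(Y\mid Z)$ both lie in $[0,\delta\ell+h(\delta)]$. For the second, this is Fano's inequality.

For the first, couple $Z$ with $Z'=S(Y)$ so that they differ with probability at most $\delta$, and let $B$ indicate that they differ. Then

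$$H(W\mid Y,Z)\ge\Pr[B=0]\,H(W\mid Y,Z',B=0)\ge H(W\mid Y,Z')-h(\delta)-\delta\ell .$$

Finally, $H(W\mid Y,Z')=H(W\mid Y)$. ■

**Fact 3 ([1, 16])** *From a generator $f$ one can construct in polynomial time a $4$-local generator $\hat f(x,r)$ such that, for uniform $r$, the map $x\mapsto\hat f(x,r)$ is an efficient $0$-encoding of $f$ with overhead $|r|$.*

The next lemma is the usual garbled truth table; see [9].

**Lemma 4** *Let $g:\{0,1\}^c\to\{0,1\}$, with $c$ constant. There are constant-length strings $T(s)$ and $L_i^0(s),L_i^1(s)$, for $i\in[c]$, depending on a constant-length uniform seed $s$, such that*

$$x\mapsto\big(T(s),L_1^{x_1}(s),\dots,L_c^{x_c}(s)\big)$$

*is a $0$-encoding of $g$.*

*Proof.* The seed consists of $t\in\mathbb F_2^c$ and bits $k_{i,v}$ for $i\in[c]$ and $v\in\mathbb F_2^c$. Put $T_v=g(v+t)+\sum_i k_{i,v}$. The *label* $L_i^b$ lists $b+t_i$ and all $k_{i,v}$ with $v_i=b+t_i$.

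Let $y=x+t$. Each $T_v$ with $v\ne y$ is masked by a bit that appears nowhere else in the output. So the output is uniform subject to the single constraint $T_y+\sum_i k_{i,y}=g(x)$. ■

To *decompose* a local generator is to apply Lemma 4 to each output bit with an independent seed. We then write $T$ for all the tables together, and $L_i^b$ for the concatenation of all labels of input $i$ with value $b$.

## 3 Universality of sums

In this section we prove the following theorem.

**Theorem 5** *Given a generator $f$ with $n$ inputs and $0<\epsilon<1/2$, one can construct, in deterministic time $\mathrm{poly}(|f|,1/\epsilon)$, an additive source $Z$ and a number $\kappa\ge0$ such that*

$$|H(Z)-H(f)-\kappa|\le\epsilon .$$

*The source may be taken over $\mathbb F_2^m$ or over $\mathbb Z$. Moreover, there are polynomial-time maps $\xi$ and $D$, and a polynomial-time randomized map $S$, such that $X=\xi(j_1,\dots,j_N)$ is uniform on $\{0,1\}^n$ and*

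$$\Pr[D(Z)\ne f(X)]\le\epsilon,\qquad \Delta\big((X,Z),(X,S(f(X)))\big)\le\epsilon .$$

The obvious plan is to let the $i$-th summand hold the $i$-th input bit. This fails. An observer of the sum can subtract one entry of row $i$ and add another in only $Q^2$ ways. The observer thus obtains a short list containing the value of $f$ with bit $i$ flipped, which may be far more information than $f(X)$ gives.

We therefore make each input bit the *majority* of many votes, so that changing a few summands almost never changes it. Section 3.1 shows how such a majority can select one of two long labels, although each vote affects only a constant number of output bits. This makes the generator sparse. Section 3.2 shows how two summands with logarithmically many random bits can carry out one multiplication. In a sparse generator each summand needs only a constant number of multiplications, so its list of values stays polynomial. Section 3.3 combines these steps.

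### 3.1 Selecting a long label by majority vote

The idea is to mask each label with a function of its own random string, and to publish enough parity checks that about half of a string determines the rest. Each vote reveals one bit of the string for which it votes. The winning string can then be recovered. The losing string keeps about $\sqrt M$ bits of uncertainty, where $M$ is the number of votes. To hide which string won, we publish everything in randomly ordered pairs.

**Lemma 6** *There is an absolute constant $c$ with the following property. For every $k\ge1$ and odd $M\ge3$, one can construct in time $\mathrm{poly}(k,M)$ a $c$-sparse function $G(L^0,L^1,e,\omega)$, where $L^0,L^1\in\mathbb F_2^k$ and $e\in\mathbb F_2^M$. Let $E(x,L^0,L^1)$ be its output when $\omega$ is uniform and $e$ is uniform subject to $\mathrm{Maj}(e)=x$. Then $E$ is an efficient $\delta$-encoding of $(x,L^0,L^1)\mapsto L^x$, with $\delta=2(k+2)/\sqrt M$.*

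*Proof.* Put $t_0=(M-1)/2$ and $t_1=t_0+k$.

*A sparse encoding of an affine map.* We use the chains of copies and partial sums of [2]. Let $A\in\mathbb F_2^{t_1\times M}$, $z\in\mathbb F_2^M$ and $v\in\mathbb F_2^{t_1}$. Set $z_{0,j}=z_j$, $c_{t,0}=v_t$ and $c_{t,M}=0$. Let all other $z_{t,j}$ and $c_{t,j}$, for $t\in[t_1]$ and $j\in[M]$, be fresh uniform bits. Define $\Lambda(A,z,v)$ to be the string of $d=2t_1M$ bits

$$p_{t,j}=z_{t,j}+z_{t-1,j},\qquad q_{t,j}=c_{t,j-1}+c_{t,j}+A_{tj}z_{t,j}.$$

These satisfy the $t_1$ independent equations

$$\sum_j\big(q_{t,j}+A_{tj}(p_{1,j}+\cdots+p_{t,j})\big)=(Az+v)_t. \tag{1}$$

For fixed $A,z,v$, the $d-t_1$ fresh bits map injectively to $(p,q)$. Hence $\Lambda(A,z,v)$ is uniform on the solutions of (1). Given $A$, it determines $Az+v$, and its distribution depends on nothing else.

*The construction.* Choose $A$, $z^0,z^1\in\mathbb F_2^M$ and $o\in\mathbb F_2^d$ uniformly. For $\sigma\in\{0,1\}$ let

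$$W^\sigma=\Lambda\big(A,z^\sigma,(0^{t_0},L^\sigma)\big),$$

with independent fresh bits. All this randomness forms $\omega$. The function $G$ outputs:

1. the matrix $A$;
2. the sum of every two consecutive bits of the string $(e_1,\dots,e_M,o_1,\dots,o_d)$;
3. the ordered pair $(W_i^{o_i},W_i^{1-o_i})$ for each $i\in[d]$;
4. the bit $z_j^{e_j}$ for each $j\in[M]$.

By inspection, $G$ is $c$-sparse for an absolute constant $c$.

*An equivalent form of the output.* Let $(e',o')$ be obtained by adding $x$ to every bit of $(e,o)$. Its distribution does not depend on $x$. Item 2 determines $(e,o)$ up to complementation, and $e'$ has majority $0$, so item 2 is equivalent to $(e',o')$.

The $i$-th pair in item 3 is $(W_i^x,W_i^{1-x})$ if $o_i'=0$, and the reverse otherwise. Let $J=\{j:e'_j=0\}$ be the set of winning votes, and $\bar J$ its complement. The output is therefore equivalent, by a bijection that does not depend on the input, to

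$$\big(A,e',o';\ \ W^x,z^x_J;\ \ W^{1-x},z^{1-x}_{\bar J}\big). \tag{2}$$

The distribution of (2) depends on the input only through the pair $(L^x,L^{1-x})$.

Call $(A,J)$ *good* if the first $t_0$ rows of $A_{\bar J}$ have full column rank and $A_J$ has full row rank. Write $|J|=t_0+1+s$ with $s\ge0$, so that $|\bar J|=t_0-s$. Given $J$, a union bound over nonzero vectors shows that the two conditions fail with probability at most $2^{-s}$ and $2^{k-1-s}$, respectively. Each value of $s$ has probability at most $2/\sqrt M$. Thus

$$\Pr[(A,J)\text{ is not good}]\le\frac2{\sqrt M}\sum_{s\ge0}\min(1,2^{k-s})=\delta .$$

*Decoding.* From $W^x$, compute $Az^x+(0^{t_0},L^x)$ using (1). If $(A,J)$ is good, the first $t_0$ coordinates and $z_J^x$ determine $z^x$. The remaining coordinates then give $L^x$.

*Simulation.* Let $S(L)=E(0,L,0^k)$. If $(A,J)$ is good, then $Az^{1-x}$ is uniform given $z^{1-x}_{\bar J}$. So the conditional distribution of (2) does not depend on $L^{1-x}$. It follows that $E(x,L^0,L^1)$ is within $\delta$ of $S(L^x)$.

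*Overhead.* Given $(A,e',o')$, the second group in (2) has entropy $|J|+\operatorname{rank}A_{\bar J}+d-t_1$. The third group is independent of it and has entropy $|\bar J|+\operatorname{rank}A_J+d-t_1$. For every input, the output therefore has entropy

$$\kappa=t_1M+(M-1)+d+M+2(d-t_1)+\mathbb E[\operatorname{rank}A_J+\operatorname{rank}A_{\bar J}].$$

The rank distribution of a uniform matrix can be computed by adding one column at a time, so $\kappa$ is computable in polynomial time. ■

Some functions have no randomized encoding in which each input affects only constantly many outputs [2]. Lemma 6 is consistent with this, because $x$ is not an input of $G$.

### 3.2 Multiplying with two short lists

Selecting one bit of a label amounts to computing $ab+r$, where one summand knows $(a,r)$ and another knows $b$. We use a device from [13]: each party writes either zeros or random bits in a cell, so the sum is random unless both wrote zeros. As in [6], we first allow some leakage and then remove it. To save randomness, we use cells of constant length and correct the resulting errors with a code.

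**Lemma 7** *For $0<\delta<1/2$, one can construct in time $\mathrm{poly}(1/\delta)$ independent randomized maps $\mathcal A(a,r)$ and $\mathcal B(b)$, where $a,r,b\in\mathbb F_2$, such that $\mathcal A(a,r)+\mathcal B(b)$ is an efficient $\delta$-encoding of $ab+r$. Each map uses $O(\log(1/\delta))$ random bits and outputs a binary vector of length $O(\log(1/\delta))$.*

*Proof.* Let $\nu=\Theta(\log(1/\delta))$ be a sufficiently large multiple of $64$. We need a binary matrix $\Phi$ with $\nu/4+1$ rows and $\nu$ columns, whose last $\nu/4$ rows we denote by $\Phi'$, such that:

(i) every nonzero vector in the kernel of $\Phi'$ has weight greater than $\nu/32$;

(ii) for uniform $I\subseteq[\nu]$, the matrix $\Phi_I$ has full row rank except with probability $2^{-\nu/8}$.

Take a random Toeplitz matrix. Its product with any fixed nonzero vector, on either side, is uniform. So (i) fails with probability at most $2^{(h(1/32)-1/4)\nu}\le2^{-\nu/25}$. The failure probability in (ii) has expectation at most $2^{\nu/4+1}(3/4)^\nu\le2^{1-0.16\nu}$. By Markov's inequality, some Toeplitz matrix has both properties. Exhaustive search finds it in time $2^{O(\nu)}$.

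*The construction.* The map $\mathcal A$ chooses $\alpha\in\mathbb F_2^\nu$ uniformly subject to $\Phi\alpha=(a,0,\dots,0)$, and a uniform $\rho\in\mathbb F_2^\nu$. The map $\mathcal B$ chooses a uniform $\sigma\in\mathbb F_2^\nu$. Each output consists of a header and one $12$-bit cell for each $(i,y,z)\in[\nu]\times\mathbb F_2\times\mathbb F_2$.

- $\mathcal A$ writes $\Phi\rho+(r,0,\dots,0)$ in the header. It writes zeros in the cells $(i,\alpha_i,\rho_i)$, and fresh uniform bits in all other cells.
- $\mathcal B$ writes $\Phi\sigma$ in the header. It writes zeros in the cells $(i,y,z)$ with $by+z+\sigma_i=1$, and fresh uniform bits in all other cells.

Let $u=b\alpha+\rho+\sigma$. This vector is uniform and independent of $(\alpha,\rho)$. The sum of the two outputs has header

$$\Phi u+(ab+r,0,\dots,0). \tag{3}$$

Its cells $(i,\alpha_i,\rho_i)$ with $u_i=1$ are zero. All its other cells are independent and uniform.

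*Decoding.* Put $\hat u_i=1$ if one of the four cells with index $i$ is zero, and $\hat u_i=0$ otherwise. Given $(\alpha,\rho,\sigma)$, the events $\hat u_i\ne u_i$ are independent, and each has probability at most $2^{-10}$. The probability that at least $\nu/64$ of them occur is at most

$$\binom{\nu}{\nu/64}2^{-10\nu/64}\le2^{-\nu/32}.$$

The header gives $\Phi'u$. By (i), at most one vector within distance $\nu/64$ of $\hat u$ has this syndrome. So, except with the probability above, exhaustive search finds $u$, and (3) gives $ab+r$.

*Simulation.* The sum can be generated from $ab+r$, the vector $u$, and the pairs $(\alpha_i,\rho_i)$ with $u_i=1$. The simulator $S$ does this with $u$ and these pairs chosen uniformly. Let $I=\{i:u_i=0\}$. Whenever $\Phi_I$ has full row rank, the true coordinates of $\alpha$ outside $I$ are indeed uniform. By (ii), the simulation error is at most $2^{-\nu/8}$.

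*Overhead.* The distribution $S(1)$ is a translate of $S(0)$. Put $\kappa=H(S(0))$, which can be computed by enumeration. The output has at most $49\nu$ bits, so for every input its entropy is within $49\nu\,2^{-\nu/8}+h(2^{-\nu/8})$ of $\kappa$. All three errors are at most $\delta$ by the choice of $\nu$. ■

To pass from binary vectors to integers, we add noise that hides everything but the parity.

**Lemma 8** *Let $U$ be uniform on $\{0,\dots,K-1\}$. On inputs $w\in\{0,\dots,N\}$, the map $w\mapsto w+2U$ is an $(N/K)$-encoding of $w\bmod2$, with overhead $\log K$.*

*Proof.* The parity is preserved and the entropy is $\log K$. The distance from $(w\bmod2)+2U$ is at most $\lfloor w/2\rfloor/K$. ■

### 3.3 Putting it together

**Algorithm MakeSum$(f,\epsilon)$**

1. Replace $f$ by the $4$-local generator $f_1$ of Fact 3.
2. Decompose $f_1$. On input $x$, the output is now $(T,(L_i^{x_i})_i)$. Pad the labels with zeros to a common length $k\ge1$.
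3. For each $i$, take a uniform $e^{(i)}\in\mathbb F_2^M$ and set $x_i=\mathrm{Maj}(e^{(i)})$. Replace $L_i^{x_i}$ by $G(L_i^0,L_i^1,e^{(i)},\omega^{(i)})$ from Lemma 6. Call the resulting generator $f_2$. Its inputs are the seeds of Step 2 and all $e^{(i)},\omega^{(i)}$.
4. Decompose $f_2$, with new seeds.
5. Each bit of a selected label now has the form $ab+r$, where $b$ is an input bit of $f_2$ and $(a,r)$ is a function of one new seed. Replace it by the encoding of Lemma 7, in its own block of coordinates. This gives the source over $\mathbb F_2^m$.
6. For the source over $\mathbb Z$, add the same $N$ summands as integer vectors, and apply Lemma 8 to each coordinate with $K$ a power of two. Read the coordinates as digits in base $N+2K$.

*Proof (of Theorem 5).* We first check that the result is a table of polynomial size.

The generator $f_2$ is $c$-sparse for an absolute constant $c$. Indeed, each seed of Step 2 has constant length and determines constantly many table and label bits. Each label bit enters one copy of $G$, which is sparse.

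In Step 5, create one summand for each input bit of $f_2$ and one for each output bit of $f_2$.

- An input summand chooses its bit $b$ and contributes $\mathcal B(b)$ to every block that involves $b$.
- An output summand chooses its seed, contributes $\mathcal A(a,r)$ to every block that involves this seed, and writes its table $T$ in separate coordinates.

These summands are independent, and their sum is the output of Step 5. Since $f_2$ is sparse, each contributes to constantly many blocks. If Lemma 7 is applied with error $\delta$, each therefore uses $O(\log(1/\delta))$ random bits, and its values can be listed in polynomial time. Step 6 adds one summand with $K$ values for each coordinate. There are no carries, so reading the coordinates as digits is additive and injective.

Next we track the distribution. The majorities in Step 3 are independent uniform bits. Let $X$ consist of those that are inputs of $f$; this defines $\xi$. Let $Y_0=f(X)$, and let $Y_t$ be the output after Step $t$. For each $t$ we have

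$$Y_{t-1}=F_t(W_t),\qquad Y_t=E_t(W_t),$$

where $E_t$ is an encoding of $F_t$ formed by applying the relevant fact or lemma side by side with identity maps. The input $W_t$ is:

- the input of $f$, $f_1$ or $f_2$, for $t=1,2,4$ respectively;
- the tables and all triples $(x_i,L_i^0,L_i^1)$, for $t=3$;
- the tables and all triples $(a,r,b)$, for $t=5$;
- the vector of integer coordinate sums, for $t=6$.

Given $W_t$, the randomness of $E_t$ is independent of everything sampled earlier. For $t=3$ this holds because we may sample the votes after their majorities.

Let $\ell_t$ be the length of $W_t$, and let $\delta_t$ and $\kappa_t$ be the error and overhead of $E_t$. Steps 1, 2 and 4 have no error. In Steps 3, 5 and 6, the length $\ell_t$ and the number of parallel encodings are fixed before that step's parameter is chosen. We can therefore choose $M$, $\delta$ and $K$, in this order, so that

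$$\delta_t(\ell_t+1)+h(\delta_t)\le\epsilon/7 .$$

Each of $M$, $1/\delta$ and $K$ is polynomial in $1/\epsilon$ and the size at the previous step. There are at most six steps, so the final size is $\mathrm{poly}(|f|,1/\epsilon)$.

Lemma 2 gives $|H(Y_t)-H(Y_{t-1})-\kappa_t|\le\epsilon/7$. Taking $\kappa\ge0$ within $\epsilon/7$ of $\sum_t\kappa_t$ proves the claim about entropy.

Finally, let $D$ and $S$ be the compositions of the decoders $D_t$ and of the simulators $S_t$. Each $D_t$ recovers $Y_{t-1}$ from $Y_t$ except with probability $\delta_t$. Conditioning on $(X,W_t)$ shows that $(X,Y_t)$ is within $\delta_t$ of $(X,S_t(Y_{t-1}))$. Both remaining claims follow, since $\sum_t\delta_t\le\epsilon$. ■

In the *entropy difference* problem we are given two distributions whose entropies differ by at least $1$, and must decide which entropy is larger. For generators, this problem is complete for $\mathsf{SZK_L}$ [8], where the class is written $\mathsf{SZKP_L}$.

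**Corollary 9** *Entropy difference for additive sources, over either $\mathbb Z$ or $\mathbb F_2^m$, is $\mathsf{SZK_L}$-complete under polynomial-time many-one reductions. Unless $\mathsf{SZK_L}\subseteq\mathsf{BPP}$, no algorithm $(1+\eta)$-approximates the entropy of an additive source in time polynomial in its size and $1/\eta$.*

*Proof.* Additive sources are special cases of generators. Conversely, given generators $f$ and $g$, apply Theorem 5 with $\epsilon=1/4$ to four independent copies of each. This gives $(Z_f,\kappa_f)$ and $(Z_g,\kappa_g)$. Append $\lfloor\kappa_g\rfloor$ uniform bits to $Z_f$ and $\lfloor\kappa_f\rfloor$ to $Z_g$, as new coordinates or new leading digits. The resulting entropy difference is within $3/2$ of $4(H(f)-H(g))$.

For the second claim, the entropy is at most $N\log Q$. Taking $\eta=1/(4N\log Q)$ therefore gives additive error at most $1/4$. ■

## 4 Multiplicative approximation

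### 4.1 Upper bound for binary vectors

Over $\mathbb F_2^m$, the entropy is comparable to the expected rank of a random matrix.

**Theorem 10** *The entropy of an additive source over $\mathbb F_2^m$ can be $2\sqrt{\log Q}$-approximated in polynomial time.*

*Proof.* Let $X_i$ be the $i$-th summand and $X_i'$ an independent copy. Put $Z_i=X_1+\cdots+X_i$, let $V_i$ be the span of $X_1+X_1',\dots,X_i+X_i'$, and let $R=\mathbb E\dim V_N$. We show that

$$R\le H(Z_N)\le2R\log Q .$$

Given the unordered pairs $\{X_j,X_j'\}$ for $j\le i$, the sum $Z_i$ is uniform on a coset of $V_i$. With $i=N$, this proves the first inequality. The same conditioning, on the first $i-1$ pairs, gives

$$H(Z_i)-H(Z_{i-1})=I(X_i;Z_i)\le H(X_i\bmod V_{i-1}\mid V_{i-1}).$$

For fixed $V_{i-1}$, each nonzero probability $p$ of $X_i\bmod V_{i-1}$ is at least $1/Q$, so $\log(1/p)\le2(1-p)\log Q$. The right-hand side is therefore at most

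$$2\log Q\cdot\Pr[X_i+X_i'\notin V_{i-1}]=2\log Q\cdot\mathbb E[\dim V_i-\dim V_{i-1}].$$

Summing over $i$ proves the second inequality.

Either all rows are constant and the entropy is zero, or $R\ge1/Q$. The variance of $\dim V_N$ is at most $NR$. By Chebyshev's inequality, the mean $\hat R$ of $O(NQ)$ samples is within a factor $\sqrt2$ of $R$ with probability at least $3/4$. Output $\hat R\sqrt{2\log Q}$. ■

### 4.2 Lower bound for integers

We assume LWE [18] with polynomial modulus, in the following form. For each sufficiently large constant $c$, there are a prime $q\in[k^c,2k^c]$ and an efficiently samplable error distribution on the integers in $[-k,k]$ for which polynomially many LWE samples of dimension $k$ modulo $q$ are pseudorandom. The next theorem is a direct application of the lossy matrices of [12, 17].

**Theorem 11** *Under this assumption, for no constant $\gamma$ can the entropy of an additive source over $\mathbb Z$ be $\gamma$-approximated in polynomial time, even when $Q=2$.*

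*Proof.* Fix a large integer $c>5\gamma^2+1$, and put $m=ck$ and $N=3m\lceil\log q\rceil$. For $A\in\{0,\dots,q-1\}^{m\times N}$, consider the integer vector $Ax$ with $x$ uniform in $\{0,1\}^N$. Read in base $Nq$, it is an additive source with $Q=2$.

Suppose $A$ is uniform. The expected collision probability of $Ax\bmod q$ is at most $2^{-N}+q^{-m}\le2q^{-m}$. So with probability at least $15/16$, the entropy is at least $cm\log k-5$.

Suppose instead that $A=BC+\Gamma\bmod q$, where $B$ is $m\times k$, $C$ is $k\times N$, both are uniform, and $\Gamma$ consists of independent errors. Then $Ax$ is determined by $Cx\bmod q$, $\Gamma x$ and $\lfloor Ax/q\rfloor$. For large $k$, its entropy is at most

$$k\log q+m\log(2kN+1)+m\log N\le5m\log k .$$

A $\gamma$-approximation would distinguish the two cases. They are indistinguishable by a hybrid argument over the columns of $A$. ■

## 5 Decoding random regular errors

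A vector in $\mathbb F_2^{NQ}$ is *regular* if it has exactly one 1 in each of its $N$ blocks of length $Q$. Take the entries of an additive source over $\mathbb F_2^m$ as the columns of a parity-check matrix $P$. The output of the source is then the syndrome $Pe$ of a uniform regular vector $e$. Throughout this section, $e$ has this distribution.

### 5.1 Hard codes from one-way functions

A *one-way family of generators* is a polynomial-time samplable distribution over generators $f$ such that no polynomial-time algorithm, given $f$ and $f(x)$ for uniform $x$, finds a preimage with non-negligible probability. Every one-way function computable in logarithmic space is an example. Such families also follow from the standard assumptions on factoring, discrete logarithms and lattices [1].

**Theorem 12** *The following are equivalent.*

1. *There is a one-way family of generators.*
2. *There is a polynomial-time samplable distribution over matrices $P$ such that no polynomial-time algorithm, given $(P,Pe)$, finds a regular vector with syndrome $Pe$ with non-negligible probability.*

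The matrix from Theorem 5 does not suffice by itself, because a decoder might return one of the rare regular vectors on which the encoding errs. We exclude these with random parity checks, following the hashing argument of Impagliazzo and Luby [15].

*Proof.* The syndrome map is a generator, so (2) implies (1).

Assume (1). Sample $f$, and let $P$ be the matrix of Theorem 5 with $\epsilon=2^{-20}$. By padding, we may assume that $N$ and $Q$ depend only on the security parameter. Put $r=N\log Q$. Choose $\ell$ uniformly from $\{0,\dots,r\}$, and append to $P$ a matrix $G$ of $\ell$ uniform rows. We claim that every polynomial-time algorithm fails on these instances with probability greater than $1/(100(r+1))$, for all large values of the security parameter.

Suppose that an algorithm $\mathcal D$ fails with probability at most this. To invert $y=f(x)$, compute $z=S(y)$. For each $\ell$, choose $G$ and $v\in\mathbb F_2^\ell$ uniformly, and run $\mathcal D$ on the extended matrix and the syndrome $(z,v)$. If it returns $e'$ with $f(\xi(e'))=y$, output $\xi(e')$.

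At a cost of $\epsilon$ in probability, we may take $(y,z)=(f(\xi(e)),Pe)$. Let $F_z$ be the set of regular vectors with syndrome $z$ under $P$, and let

$$B_z=\{e'\in F_z:f(\xi(e'))\ne D(z)\}.$$

Given $z$, the vector $e$ is uniform on $F_z$, so $\mathbb E[|B_z|/|F_z|]\le\epsilon$. Hence, except with probability $\epsilon+2^{-8}$, we have $D(z)=y$ and $|B_z|\le2^{-12}|F_z|$.

Consider the trial with $\ell=\max(0,\lfloor\log|F_z|\rfloor-6)$. By the leftover hash lemma [14], given $z$, the pair $(G,v)$ is within $1/16$ of $(G,Ge)$. With $v=Ge$, the failure probability of $\mathcal D$ in this trial is at most the sum of its failure probabilities over all fixed $\ell$. That sum is at most $1/100$. For uniform $v$, the probability that $Ge'=v$ for some $e'\in B_z$ is at most $|B_z|2^{-\ell}$, which is at most $1/32$ in the case above.

If none of these bad events occurs, $\mathcal D$ returns a vector in $F_z\setminus B_z$, and we invert $y$. The total failure probability is at most

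$$2\epsilon+2^{-8}+\tfrac1{16}+\tfrac1{100}+\tfrac1{32}<\tfrac12 ,$$

contrary to (1). This proves the claim.

By Yao's amplification theorem [21], a polynomial number of independent instances can all be solved only with negligible probability. Independent instances form a single instance with a block-diagonal matrix, which gives (2). ■

### 5.2 Codes that can be decoded uniquely

Call $P$ *decodable* if, with probability at least $0.99$, the vector $e$ is the only regular vector with its syndrome. Exhaustive search decodes such a code.

**Theorem 13** *Suppose that a polynomial-time algorithm recovers $e$ from $(P,Pe)$ with probability at least $1/2$ for every decodable $P$. Then $\mathsf{SZK_L}\subseteq\mathsf{BPP}$.*

*Proof.* By Corollary 9, it suffices to estimate $H(Pe)$ to within $1/4$ for an arbitrary $P$. Equivalently, we estimate $\mu=H(e\mid Pe)=r-H(Pe)$, where $r=N\log Q$.

Form the block-diagonal matrix with $t=Cr^2$ copies of $P$, where $C$ is a large constant multiple of $20$. Let $F$ be the set of regular vectors that share the syndrome of a random one. Then $\log|F|$ is a sum of $t$ independent variables in $[0,r]$ with mean $\mu$. By Hoeffding's inequality, it is within $t/20$ of $t\mu$ except with probability $10^{-5}$.

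Append $\ell$ uniform rows, and let $p_\ell$ be the probability that the algorithm recovers a random regular vector from its extended syndrome.

If $\ell\ge t(\mu+1/10)$, the solution is unique except with probability $10^{-5}+2^{-t/20}\le10^{-4}$. By Markov's inequality, the extended matrix is decodable with probability at least $0.99$. Hence $p_\ell\ge0.49$.

If $\ell\le t(\mu-1/10)$, then given $F$, every algorithm succeeds with probability at most $2^\ell/|F|$. Hence $p_\ell\le10^{-4}$.

Estimate $p_\ell$ to within $0.05$ by sampling, for every multiple $\ell$ of $t/20$ from $0$ to $t(r+1)$. The first $\ell$ whose estimate exceeds $1/4$ satisfies $|\ell/t-\mu|\le0.15$. ■
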